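\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=red,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\eqdef}{\triangleq}
\newcommand{\step}[1]{\medskip\noindent\emph{#1}}
\renewcommand{\tilde}{\widetilde}

\begin{document}

\title{Note on the sharp error in approximating\\ the Laplace transform of a Gaussian}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Polyanskiy and Wu showed that the least error with which a distribution on $[-a,a]$ can reproduce the Gaussian Laplace transform on the unit disk is $e^{-\Theta(a^2\log a)}$. For every fixed disk centered at the origin, we determine this error up to a factor $1+o(1)$ as $a\to\infty$. The Gauss--Hermite quadrature turns out to miss the optimum by a factor that oscillates between a constant and order $a^2$. We also find the exponent on growing disks. For radius $\beta a$ it is the value of an obstacle problem, and the error is exponentially small in $a^2$ if and only if $\beta<\beta_*$, where $0.527<\beta_*<0.541$. The same method shows that the least error for characteristic functions on $[-1,1]$ is $\exp(-\frac{a^2}{2}\log(2a)+\frac{a^2}{4}+o(a^2))$, which proves a conjecture of Polyanskiy and Wu. As a corollary, we obtain the first two terms in the exponent for the flattest Gaussian mixture with means in $[-a,a]$.
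\end{abstract}

\section{Approximating the Gaussian on a fixed disk}

For a probability measure $\pi$ on $\R$ write $L_\pi(z)=\int e^{zx}\pi(dx)$. The standard Gaussian, whose density we denote by $\phi$, has transform $e^{z^2/2}$. Our subject is the quantity
\[
E(a,K)\eqdef\inf_{\pi:\ \pi([-a,a])=1}\ \max_{z\in K}|B(z)|,\qquad B(z)\eqdef e^{z^2/2}-L_\pi(z),
\]
where $K\subset\CC$ is compact. The main examples are the disk $D_b=\{|z|\le b\}$ and the segment $[-ib,ib]$, on which $L_\pi$ is the characteristic function.

Polyanskiy and Wu \cite[Theorem 2]{PW20} proved that $E(a,D_1)=e^{-\Theta(a^2\log a)}$. Their lower bound comes from the three-circles theorem and has an unspecified constant in the exponent. Their upper bound comes from the Gauss--Hermite quadrature and reads
\begin{equation}\label{eq:pw}
E(a,D_b)\le 3(c_1b/a)^{a^2/4},\qquad 1\le b\le a/(2c_1),
\end{equation}
where the proof permits $c_1=4e$. They conjectured \cite[Remark 2]{PW20} that a lower bound $e^{-O(a^2\log a)}$ already holds on $[-i,i]$. Later work studies approximation under a constraint on the number of atoms \cite{MWY24}, and applies the three-circles method to pairs of compactly supported distributions \cite{TP23}. We are not aware of an improvement of the bounds on $E(a,K)$ itself.

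What is the actual size of $E(a,D_b)$, and does the quadrature attain it? We answer both questions here for fixed $b$. Section~\ref{sec:grow} treats growing disks and the conjecture by an independent argument.

Let $H_j$ be the monic Hermite polynomials, $H_{j+1}=xH_j-jH_{j-1}$, and let $\xi_j$ be the largest zero of $H_j$. Let $\kappa$ be the piecewise linear function with $\kappa(\xi_j)=j$. The largest Gauss--Hermite rule that fits in $[-a,a]$ thus has $\lfloor\kappa(a)\rfloor$ nodes. By \cite[Section 6.32]{Sze75},
\begin{equation}\label{eq:airy}
\xi_j=2\sqrt j-(\alpha+o(1))j^{-1/6},\qquad\text{so}\qquad \kappa(a)=\frac{a^2}{4}+(\alpha+o(1))\Big(\frac a2\Big)^{2/3},
\end{equation}
where $-\alpha=-2.338\ldots$ is the largest zero of the Airy function.

\begin{theorem}\label{th:disk}
Fix $b>0$. Define an integer $k$ and numbers $s\in[0,1)$ and $\theta$ by
\[
k+s=\kappa(a)-\frac{b^4}{2a^2},\qquad \theta=\frac{1-s}{1+s}.
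\]
Then, as $a\to\infty$,
\begin{equation}\label{eq:main}
E(a,D_b)=(1+o(1))\,\frac{k!\,b^{2k}}{(2k)!}\left(\frac\theta2+\sqrt{\frac{\theta^2}{4}+\frac{b^4}{a^4}}\right).
\end{equation}
This error is attained, up to a factor $1+o(1)$, by a symmetric distribution with at most $k+1$ atoms.
\end{theorem}

\begin{remark}
Stirling's formula and \eqref{eq:airy} turn \eqref{eq:main} into
\[
\log\frac1{E(a,D_b)}=\frac{a^2}{2}\log\frac ab-\frac{a^2}{4}+(2^{1/3}\alpha+o(1))\,a^{2/3}\log a .
\]
The terms containing $b^4$ in the theorem matter only in short windows around the points $a=\xi_j$. With them, no values of $a$ have to be excluded.
\end{remark}

The proof expands $B(z)e^{-z^2/4}$ in a power series, which is the normalization of the Bargmann transform \cite{Bar61}. For a nearly optimal $\pi$, positivity and the support constraint reduce to inequalities on two of the coefficients, and the Schwarz--Pick lemma solves the problem that remains. The optimizer is built by modifying a Jacobi matrix, as in Golub's construction of Lobatto rules \cite{Gol73}, except that here the earlier entries must be changed too.

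\begin{proof}[Proof of Theorem~\ref{th:disk}]
Constants in this proof may depend on $b$. Put $\epsilon_j=j!\,b^{2j}/(2j)!$, so that $\epsilon_{j+1}/\epsilon_j=b^2/(4j+2)$. By passing to subsequences we may assume that $\kappa(a)=n+y$, where $n$ is an integer, $y\to y_*\in[0,1)$, and $ny$ has a limit in $[-\infty,\infty]$. When $y_*=0$ we allow $y<0$. Note that $a^2\sim4n$. Set
\[
\delta=\max\Big\{-y,\frac1n\Big\},\qquad \tau=\Big(\frac{b^2}{8}-\frac{ny}{b^2}\Big)_+,\qquad
m=\begin{cases}\frac{1-y_*}{1+y_*},&y_*>0,\\ \tau+\sqrt{1+\tau^2},&y_*=0.\end{cases}
\]
Then $\delta\to0$ and $m\asymp n\delta$. The claim \eqref{eq:main} is equivalent to
\begin{equation}\label{eq:goal}
E(a,D_b)=(1+o(1))\,m\epsilon_n .
\end{equation}
This is clear if $y_*>0$. If $y_*=0$ and $k=n$, then $\theta\to1$ and $\tau\to0$. If $y_*=0$ and $k=n-1$, use $\theta\sim(1-s)/2$, $n(1-s)/b^2=\tau+o(1)$ and $\epsilon_{n-1}\sim4n\epsilon_n/b^2$.

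\step{Step 1: Hermite polynomials near the largest zero.}
The ratios $R_j=H_j/H_{j-1}$ satisfy $R_{j+1}=x-j/R_j$. Since $H_j'=jH_{j-1}$, they also satisfy $R_j'=R_j^2-xR_j+j$. Hence $Y(t)=R_n(\xi_n+t/\sqrt n)/\sqrt n$ solves
\[
Y'=Y^2-\Big(\frac{\xi_n}{\sqrt n}+\frac tn\Big)Y+1,\qquad Y(0)=0.
\]
The limiting equation is $Y'=(Y-1)^2$, so $Y(t)\to t/(1+t)$ in $C^1[-\frac12,2]$. Now $\xi_{n+1}$ is the only root of $xR_n(x)=n$ above $\xi_n$, whence $\sqrt n(\xi_{n+1}-\xi_n)\to1$. The same holds with $n-1$ in place of $n$. Therefore $\sqrt n(a-\xi_n)=(1+o(1))y$, and
\begin{equation}\label{eq:edge}
\frac{R_n(a)}{\sqrt n}=(1+o(1))\frac{y}{1+y},\qquad \frac{R_{n-1}(a)}{\sqrt n}=\frac{1+y}{2+y}+o(1).
\end{equation}
As $a>\xi_{n-1}$, the numbers $R_1(a),\dots,R_{n-1}(a)$ are positive, and the recursion shows by induction that they decrease. So all of them are at least $\sqrt n/3$.

\step{Step 2: Coordinates.}
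Symmetrizing $\pi$ does not increase the error, so we consider only symmetric $\pi$. Define real numbers $f_j$ by
\begin{equation}\label{eq:f}
B(z)=e^{z^2/4}\sum_{j\ge1}f_j\frac{j!}{(2j)!}z^{2j}.
\end{equation}
Let $h_j=H_j/\sqrt{j!}$ and $\Delta_{pq}=1\{p=q\}-\int h_ph_q\,d\pi$. The generating function of the Hermite polynomials gives
\[
\sum_{p,q}\Delta_{pq}\frac{u^pv^q}{\sqrt{p!\,q!}}=B(u+v)e^{-(u^2+v^2)/2}=e^{-(u-v)^2/4}\sum_jf_j\frac{j!}{(2j)!}(u+v)^{2j}.
\]
Thus $\Delta_{pq}=0$ for odd $p+q$. Taking the terms of degree $2N$ at $u=e^{i\vartheta}$, $v=e^{-i\vartheta}$, we get
\[
\sum_{p+q=2N}\frac{\Delta_{pq}}{\sqrt{p!\,q!}}e^{i(p-q)\vartheta}
=\sum_{j\le N}f_j\,\frac{j!\,(2\cos\vartheta)^{2j}(\sin\vartheta)^{2(N-j)}}{(2j)!\,(N-j)!}.
\]
The function multiplying $f_j$ is nonnegative. By the beta integral its mean is $\omega_{N-j}/N!$, where $\omega_l=4^{-l}\binom{2l}{l}\le1$, and this mean bounds all its Fourier coefficients. Since $(N+l)!(N-l)!/N!^2\le\binom{2l}{l}\le4^l$, we obtain
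\begin{equation}\label{eq:gram}
\Delta_{NN}=\sum_{j\le N}\omega_{N-j}f_j,\qquad |\Delta_{pq}|\le2^{|p-q|/2}\sum_{j\le(p+q)/2}|f_j| .
\end{equation}
The first relation is inverted by the Taylor coefficients of $\sqrt{1-x}$, whose absolute values sum to $2$. Hence
\begin{equation}\label{eq:inv}
|f_N|\le2\max_{j\le N}|\Delta_{jj}|.
\end{equation}

The relation between the $f_j$ and the even moments is triangular. So arbitrary real $f_1,\dots,f_n$ define an even linear functional $\calL$ on polynomials of degree at most $2n+1$, with $\calL(1)=1$. For $p,q,N\le n$, \eqref{eq:gram} remains true with $\calL$ in place of integration against $\pi$.

\step{Step 3: Which coordinates come from a distribution on $[-a,a]$?}
Suppose that
\begin{equation}\label{eq:apriori}
|f_j|\epsilon_j\le C_0\,m\epsilon_n\qquad(1\le j\le n-1)
\end{equation}
for a constant $C_0$, on which later constants may depend. We have $m\epsilon_n\asymp\delta\epsilon_{n-1}$ and
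\[
\frac{\epsilon_{n-1}}{\epsilon_j}\le\frac{b^{2(n-1-j)}j!}{(n-1)!}\le\Big(\frac{eb^2}{n-1}\Big)^{n-1-j}.
\]
Consequently
\[
\sum_{l\le j}|f_l|\le\eta_j\eqdef C\delta\,(C/n)^{n-1-j}\qquad(0\le j\le n-1).
\]
For $1\le j\le n$ consider the Gram matrix of $h_0,\dots,h_j$ under $\calL$. By \eqref{eq:gram}, its leading $j\times j$ block is within $O(\eta_{j-1})$ of the identity in norm. The off-diagonal part of its last row has norm $O(\eta_{j-1})$, and its last entry is $1-f_j+O(\eta_{j-1})$. Therefore $\calL$ has monic orthogonal polynomials $P_0,\dots,P_n$, and taking the Schur complement gives $\calL(P_j^2)/j!=1-f_j+O(\eta_{j-1})$. The recurrence is $P_{j+1}=xP_j-\lambda_jP_{j-1}$ with $\lambda_j=\calL(P_j^2)/\calL(P_{j-1}^2)$, so
\begin{equation}\label{eq:lambda}
\frac{\lambda_j}{j}=1-f_j+O(\eta_{j-1})\quad(j<n),\qquad f_n=1-(1+O(\delta))\frac{\lambda_n}{n}+O(\delta).
\end{equation}
With $f_1,\dots,f_{n-1}$ fixed, $\lambda_n$ is a nonconstant affine function of $f_n$ and can be prescribed freely.

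Put $\tilde R_j=P_j(a)/P_{j-1}(a)$ and $e_j=|\tilde R_j-R_j(a)|/\sqrt n$. Then $e_1=0$ and $\tilde R_{j+1}=a-\lambda_j/\tilde R_j$. By Step 1, $e_{j+1}\le C(e_j+\eta_j)$ as long as $j<n$ and $e_j\le1/6$. Since $\eta_{j-1}/\eta_j=O(1/n)$, induction gives $e_j=O(\eta_{j-1})$ for $j\le n$. In particular $P_j(a)>0$ for $j<n$, and $e_{n-1}=O(\delta/n)$. The last step of the recursion then reads
\[
\tilde R_n=R_n(a)+\frac{(n-1)f_{n-1}}{R_{n-1}(a)}+O(\delta/\sqrt n).
\]
Combined with \eqref{eq:edge} and $f_{n-1}=O(\delta)$, this yields
\begin{equation}\label{eq:T}
T\eqdef\frac{a\tilde R_n}{n}=(2+o(1))\frac{y}{1+y}+\frac{2(2+y)}{1+y}f_{n-1}+o(\delta).
\end{equation}
Note that $T$ does not depend on $f_n$. We claim that the condition
\begin{equation}\label{eq:feas}
0\le\lambda_n\le nT
\end{equation}
is necessary for $\calL$ to come from a distribution on $[-a,a]$, and is sufficient when $T>0$.

Clearly $\lambda_n\ge0$ is necessary. Assuming it, let $J$ be the symmetric tridiagonal matrix with zero diagonal and off-diagonal entries $\sqrt{\lambda_1},\dots,\sqrt{\lambda_n}$. The leading principal minors of $a-J$ are
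\[
P_1(a),\ \dots,\ P_n(a),\quad P_{n-1}(a)(nT-\lambda_n).
\]
If $\lambda_n>0$, then $a-J$ is the matrix of the form $q\mapsto\calL((a-x)q^2)$ on polynomials of degree at most $n$. If $\lambda_n=0$, it is the direct sum of the matrix of this form in degree at most $n-1$ and the scalar $a$. For a distribution on $[-a,a]$ the form is nonnegative, which proves necessity. Conversely, if $T>0$ and \eqref{eq:feas} holds, the minors show that $a-J$ is positive semidefinite. The spectral measure of $J$ at the first basis vector is then a symmetric distribution on $[-a,a]$ that represents $\calL$. It has $n+1$ atoms if $\lambda_n>0$, and $n$ atoms if $\lambda_n=0$.

\step{Step 4: The error in coordinates.}
Let $\pi$ be a symmetric distribution on $[-a,a]$ satisfying \eqref{eq:apriori}. In $L^2(\pi)$ we have $\|h_j\|=1+O(\delta)$ for $j<n$. The Hermite recurrence gives $\|h_{j+1}\|\le3\|h_j\|+\|h_{j-1}\|$ for $j\ge n-1$. By \eqref{eq:inv}, $|f_{n+l}|\le C16^l$ for $l\ge0$, and so $\sum_{j>n}|f_j|\epsilon_j=O(\epsilon_n/n)$.

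On the circle $|z|=b$ put $w=b^2/z^2$. Then $\bar z^2=b^2w$, so $|e^{z^2/4}|=|e^{b^2w/4}|$. From \eqref{eq:f} and the maximum principle,
\begin{equation}\label{eq:Sigma}
\frac{\max_{D_b}|B|}{\epsilon_n}=\max_{|w|\le1}|\Sigma(w)|+O(1/n),\qquad
\Sigma(w)\eqdef e^{b^2w/4}\sum_{j=1}^nf_j\frac{\epsilon_j}{\epsilon_n}w^{n-j}.
\end{equation}
Here
\begin{equation}\label{eq:coef}
\Sigma(0)=f_n,\qquad \Sigma'(0)=\frac{b^2}{4}f_n+\frac{4n-2}{b^2}f_{n-1}.
\end{equation}

\step{Step 5: Lower bound.}
We may assume $\max_{D_b}|B|\le2m\epsilon_n$. Cauchy's estimate for $B(z)e^{-z^2/4}$ then gives \eqref{eq:apriori}. By \eqref{eq:lambda}--\eqref{eq:feas},
\[
\Sigma(0)\ge1-T-o(1)=\frac{1-y_*}{1+y_*}-o(1).
\]
This proves the lower bound in \eqref{eq:goal} whenever $ny\to+\infty$, which includes the case $y_*>0$. Otherwise $y_*=0$ and $y=O(\delta)$. Now $T\ge0$ forces $f_{n-1}\ge-y/2-o(\delta)$, and \eqref{eq:coef} gives $|\Sigma'(0)|\ge2\tau-o(m)$. For $M=\max_{|w|\le1}|\Sigma|$, the Schwarz--Pick lemma says $|\Sigma'(0)|\le M-|\Sigma(0)|^2/M$. Hence
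\[
M\ge\frac{|\Sigma'(0)|}{2}+\sqrt{\frac{|\Sigma'(0)|^2}{4}+|\Sigma(0)|^2}\ \ge\ (1-o(1))\,m .
\]

\step{Step 6: Upper bound.}
Fix $\zeta\in(0,1)$. If $y_*>0$, let $\Sigma_*\equiv m$. If $y_*=0$, let
\[
\Sigma_*(w)=\tilde m\,\frac{1+\tilde mw}{\tilde m+w},\qquad \tilde m=\tilde\tau+\sqrt{1+\tilde\tau^2},\qquad\tilde\tau=\tau+\zeta m.
\]
In the latter case $1+\zeta\le\tilde m\le(1+2\zeta)m$, $\Sigma_*(0)=1$, $\Sigma_*'(0)=2\tilde\tau$, and $|\Sigma_*|=\tilde m$ on the unit circle. In both cases the Taylor coefficients $c_l$ of $e^{-b^2w/4}\Sigma_*(w)$ satisfy $|c_l|\le C_\zeta m(1+\zeta/2)^{-l}$. Define $f_j=c_{n-j}\epsilon_n/\epsilon_j$ for $1\le j<n$. Then \eqref{eq:apriori} holds.

We check that $T>0$ for large $n$. If $ny\to+\infty$, then $\delta=o(y)$ and the first term of \eqref{eq:T} dominates. Otherwise $y_*=0$, $y=O(\delta)$, and
\[
\frac{4n-2}{b^2}f_{n-1}=c_1=2\tilde\tau-\frac{b^2}4\ge-\frac{2ny}{b^2}+2\zeta m .
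\]
Then \eqref{eq:T} gives $T\ge2\zeta b^2m/n-o(\delta)>0$.

Choose $\lambda_n=nT$ if $y_*>0$, and $\lambda_n=0$ if $y_*=0$. Step 3 provides a distribution on $[-a,a]$ with at most $k+1$ atoms, and $f_n=c_0+o(1)$ by \eqref{eq:lambda}. On the unit disk,
\[
\Sigma(w)-\Sigma_*(w)=e^{b^2w/4}\Big(f_n-c_0-\sum_{l\ge n}c_lw^l\Big)=o(m).
\]
By \eqref{eq:Sigma} the error is at most $(1+2\zeta+o(1))m\epsilon_n$. Letting $\zeta\to0$ proves \eqref{eq:goal}.
\end{proof}

\begin{remark}
The $N$-point Gauss--Hermite rule has $f_j=0$ for $j<N$ and $f_N=1$. By \eqref{eq:Sigma} with $a=\xi_N$, its error on $D_b$ is $(e^{b^2/4}+o(1))\epsilon_N$. Take $N=\lfloor\kappa(a)\rfloor$ and compare with \eqref{eq:goal}. If $y\ge0$, then $N=n$ and $m\le e^{b^2/8}$. If $y<0$, then $N=n-1$ and $m\epsilon_n\asymp\delta\epsilon_N$. So the quadrature always loses a factor of at least $e^{b^2/8}-o(1)$. The loss is bounded at $a=\xi_j$ and is of order $a^2$ just below these points.
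\end{remark}

\section{Growing disks and characteristic functions}\label{sec:grow}

Let $\calK$ be the family of compact convex subsets of $\CC$, other than $\{0\}$, that are symmetric about both axes. For $K\in\calK$ let $b=\max_{z\in K}|z|$ be its radius and $\rho$ its logarithmic capacity. A disk has $\rho=b$, a segment has $\rho=b/2$, and in general $b/2\le\rho\le b$. In this section constants are absolute.

Since $|L_\pi(z)|\le L_\pi(\Re z)$, it is natural to compare $\log|B|$ with
\[
V(z)\eqdef\tfrac12(\Re z)^2=\tfrac14\Re(z^2)+\tfrac14|z|^2 .
\]
Let $\calU_a$ be the set of subharmonic functions $u$ on $\CC$ with $u\le V$ everywhere and $u=V$ on $\{|\Re z|\ge a\}$. Consider the obstacle problem
\[
I(a,K)\eqdef\sup_{u\in\calU_a}\Big(-\max_Ku\Big)_+ .
\]
Its value is nondecreasing in $a$ and satisfies $I(ca,cK)=c^2I(a,K)$ for $c>0$. We write $\log_+=\max\{\log,0\}$.

\begin{theorem}\label{th:obs}
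There is an absolute constant $a_0$ such that for all $a\ge a_0$ and all $K\in\calK$ of radius $b\in[a^{-1},a^2]$,
\begin{equation}\label{eq:obs}
I\big(a-8\sqrt{\log a},\,K\big)\ \le\ \log_+\frac1{E(a,K)}\ \le\ I(a+4,K)+2 .
\end{equation}
\end{theorem}

The right inequality uses the classical reflection (polarization) argument. For the left one we use a competitor in the obstacle problem as the weight in H\"ormander's $\bar\partial$-estimate. This device is familiar from the study of Bergman kernels \cite{AHM10,HW18}. Here it is made to produce a positive measure with prescribed support.

We will repeatedly use the gluing lemma \cite[Theorem 2.4.5]{Ran95}. It states that if $u$ is subharmonic on an open set $O$, $v$ is subharmonic on an open $O'\subset O$, and $\limsup_{z\to w}v(z)\le u(w)$ for $w\in O\cap\partial O'$, then replacing $u$ by $\max\{u,v\}$ on $O'$ preserves subharmonicity. We also need the function
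\[
u_r(z)=\frac14\Re(z^2)+\frac{r^2}{4}\log\frac{e|z|^2}{r^2}\quad(|z|\le r),\qquad u_r(z)=V(z)\quad(|z|\ge r).
\]
It is subharmonic, because $u_r-\frac14\Re(z^2)$ is an increasing convex function of $\log|z|$. The function $x\mapsto\frac{x^2}4-\frac{r^2}{4}\log\frac{ex^2}{r^2}$ has a double zero at $x=r$ and second derivative $\frac12+\frac{r^2}{2x^2}$. Hence
\begin{equation}\label{eq:gap}
\frac{x^2}4-\frac{r^2}{4}\log\frac{ex^2}{r^2}\ \ge\ \begin{cases}\frac12(x-r)^2,&0<x\le r,\\[2pt] \frac14(x-r)^2,&x\ge r.\end{cases}
\end{equation}
In particular $u_r\in\calU_r$.

\begin{lemma}\label{lem:mod}
Let $K\in\calK$, and let $u\le V$ be subharmonic on $\CC$ with $u\le t\le0$ on $K$. Within distance $d\le b$ of $K$ we have $u\le t+C(|t|+b^2)\sqrt{d/b}$. If $u\in\calU_a$, then also $|t|\le C(a+b)^2\log(2+a/b)$.
\end{lemma}

\begin{proof}
Since $K$ is convex and has diameter $2b$, each of its points lies on a segment of length $b$ inside $K$. Let $g$ be the Green function of the complement of this segment, with pole at infinity. From its explicit form, $g\le C\sqrt{d/b}$ within distance $d$ of the segment, and the ellipse $\{g\le\lambda\}$ lies in $\{|z|\le2be^\lambda\}$. On this ellipse the maximum principle gives
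\[
u\le t+\frac g\lambda\big(|t|+2b^2e^{2\lambda}\big).
\]
Take $\lambda=1$ for the first claim. For the second take $\lambda=g(a)+1$, and use $u(a)\ge0$ and $e^\lambda\le C(1+a/b)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:obs}]
\emph{Lower bound on the error.} Let $\pi$ be any distribution on $[-a,a]$. For real $x$ put
\[
p(x)=L_\pi(x)e^{-x^2/2}=\int e^{y^2/2}e^{-(x-y)^2/2}\pi(dy),\qquad A=\max_\R p\ge1 .
\]
We prove the following bound, which is stronger than the right inequality of \eqref{eq:obs}:
\begin{equation}\label{eq:strong}
\max_K|B|\ge A\,e^{-I(a+4,K)-2}.
\end{equation}
The maximum of $p$ is attained in $[-a,a]$, while $p(a+2)\le e^{-2}p(a)\le e^{-2}A$. So $|p(x_0)-1|\ge\frac12(1-e^{-2})A$ for some real $x_0$ with $|x_0|\le a+2$. Also $|B|\le2Ae^V$ on $\CC$. Thus the subharmonic function $\log\frac{|B|}{2A}$ is at most $V$ everywhere, and at least $V(x_0)-2$ at $x_0$. Let $t$ be its maximum on $K$. If $t\ge-2$, then \eqref{eq:strong} holds, so assume $t<-2$.

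Consider all subharmonic functions that are at most $V$ on $\CC$ and at most $t$ on $K$. The upper semicontinuous regularization $u$ of their supremum is subharmonic \cite[Theorem 3.4.2]{Ran95}. By Lemma~\ref{lem:mod} it obeys the same two constraints, so it is the largest member of the family. In particular $u$ is symmetric about both axes, and $u(x_0)\ge V(x_0)-2>t$. Hence $x_0\notin K$, and we may assume $x_0>0$. Convexity and symmetry give $K\subset\{|\Re z|<x_0\}$.

Next we show that $u(x+iy)\ge u(x)$ for real $x,y$. Let $y>0$, and let $z^*=\bar z+iy$ be the reflection in the line $\Im z=y/2$. Above this line replace $u(z)$ by $\max\{u(z),u(z^*)\}$. The result is subharmonic by gluing. It obeys both constraints, because $V(z^*)=V(z)$ and points of $K$ above the line are reflected into $K$. By maximality it equals $u$, which proves the claim.

It follows that $u\ge V-2$ on both lines $|\Re z|=x_0$. On $\{|\Re z|>x_0\}$ replace $u$ by
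\[
\max\Big\{u,\ V-\tfrac12\big(x_0+2-|\Re z|\big)_+^2\Big\}.
\]
The second entry is a convex function of $\Re z$ on each of the two half-planes, so the gluing lemma applies. We obtain a member of $\calU_{x_0+2}\subset\calU_{a+4}$ that is at most $t$ on $K$. Thus $t\ge-I(a+4,K)$, and \eqref{eq:strong} follows.

\step{Upper bound on the error.}
Put $\ell=8\sqrt{\log a}$, and let $u\in\calU_{a-\ell}$ satisfy $u\le t<0$ on $K$. It suffices to show that $E(a,K)\le e^t$. For large $a$, Lemma~\ref{lem:mod} gives $|t|\le a^5$, whereas $u_{a^3}\le-a^5$ on $K$. Replacing $u$ by $\max\{u,u_{a^3},t\}$, we may assume that $u$ is locally bounded and equals $V$ outside
\[
\Omega=\{|\Re z|<a-\ell,\ |z|<a^3\}.
\]
Since $u<0$ on $K$, we have $K\subset\Omega$. Put $\eta=a^{-4}$, $a_1=a-4\eta$, and
\[
\varphi=u-\tfrac12(|\Re z|-a_1)_+^2,\qquad W=V-\tfrac12(|\Re z|-a_1)_+^2 .
\]
The function $W$ is convex and $a$-Lipschitz, and $\varphi\le W\le a_1|\Re z|$. The function $\varphi$ is subharmonic, since it equals $u$ on $\{|\Re z|<a_1\}$ and $W$ on $\{|\Re z|>a-\ell\}$.

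We will replace the Gaussian tails by a small signed density on $[-a,a]$ that has almost the same transform on $K$. Let
\[
G(z)=\int_{|x|>a}e^{zx}\phi(x)\,dx,\qquad M(z)=\Big(\frac{\sinh\eta z}{\eta z}\Big)^4 .
\]
Take a smooth $\chi:\CC\to[0,1]$ with $|\nabla\chi|\le C$ that equals $1$ within distance $1$ of $\Omega$ and vanishes beyond distance $2$. The support of $\chi$ has area $O(a^4)$. On it $W=V$, $\frac12\le|M|\le2$, and
\[
|G|\le e^{V-(\ell-2)^2/2}\le a^{-30}e^V .
\]
On the support of $\bar\partial\chi$ we also have $\varphi=V$.

H\"ormander's theorem \cite[Theorem 4.4.2]{Hor90} states that, for subharmonic $\varphi$, the equation $\bar\partial v=f$ has a solution with
\[
\int_\CC|v|^2e^{-2\varphi}(1+|z|^2)^{-2}\le\int_\CC|f|^2e^{-2\varphi},
\]
provided the right side is finite. We apply it to $f=G\,\bar\partial\chi/M$, for which the right side is $O(a^{-56})$. Then $S=\chi G/M-v$ is entire, and $\int|S|^2e^{-2W}(1+|z|^2)^{-2}=O(a^{-56})$. The mean value inequality on disks of radius $1/a$ gives $|S|\le Ca^{-27}(1+|z|^2)e^W$. Since $|M|\le Ce^{4\eta|\Re z|}(1+\eta|z|)^{-4}$, we get
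\begin{equation}\label{eq:MS}
|M(z)S(z)|\le Ca^{-11}(1+|z|)^{-2}e^{W(z)+4\eta|\Re z|}.
\end{equation}
Define
\[
\psi(x)=\frac1{2\pi}\int_\R(MS)(r+iy)\,e^{-(r+iy)x}\,dy .
\]
By Cauchy's theorem this does not depend on $r\in\R$. Using \eqref{eq:MS} with $r\to\pm\infty$ shows that $\psi(x)=0$ for $|x|>a$. Using it with $r=x$ shows that $|\psi(x)|\le Ca^{-11}\phi(x)$ for $|x|\le a$. By Fourier inversion, the Laplace transform of $\psi$ is $MS$.

Within distance $1$ of $K$ the function $v$ is holomorphic and $MS-G=-Mv$. Within distance $a^{-11}$ of $K$, Lemma~\ref{lem:mod} gives $\varphi\le t+C$. The mean value inequality on disks of radius $a^{-11}$, together with $1+|z|^2\le Ca^4$, now yields
\[
|MS-G|\le Ca^{11}\cdot a^4\cdot a^{-28}e^t=Ca^{-13}e^t\qquad\text{on }K.
\]
As $K$ is invariant under conjugation and $G(\bar z)=\overline{G(z)}$, the same bound holds with the transform of $\Re\psi$ in place of $MS$.

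The density $\phi+\Re\psi$ on $[-a,a]$ is therefore at least $\phi/2$, and its transform is within $Ca^{-13}e^t$ of $e^{z^2/2}$ on $K$. Since $0\in K$, its mass is $1+O(a^{-13}e^t)$. We correct the mass by adding a signed multiple of the uniform distribution on $[-a^{-2},a^{-2}]$, whose transform is bounded by $e$ on $K$. The density stays positive, and the total error is $O(a^{-13}e^t)\le e^t$.
\end{proof}

When $K$ is small compared with $a$, the obstacle problem can be solved approximately in closed form.

\begin{corollary}\label{cor:cap}
There is an absolute $c>0$ such that, uniformly over large $a$ and $K\in\calK$ of radius $b\in[a^{-1},ca]$,
\begin{equation}\label{eq:cap}
\log\frac1{E(a,K)}=\frac{a^2}{2}\log\frac a\rho-\frac{a^2}{4}+O\Big(\big(b^2+a\sqrt{\log a}\big)\log\frac ab\Big).
\end{equation}
For $K=D_b$, the term $b^2$ in the remainder can be replaced by $b^4/a^2$.
\end{corollary}

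\begin{remark}
For $K=[-i,i]$ we have $\rho=\frac12$, so
\[
\inf_{\pi:\ \pi([-a,a])=1}\ \sup_{|t|\le1}\big|L_\pi(it)-e^{-t^2/2}\big|=\exp\Big(-\frac{a^2}{2}\log(2a)+\frac{a^2}{4}+O(a\log^{3/2}a)\Big).
\]
This proves the conjecture in \cite[Remark 2]{PW20} with the sharp constant. It also shows that the least error on this segment is $2^{-a^2/2+o(a^2)}$ times the least error on the unit disk.
\end{remark}

\begin{proof}[Proof of Corollary~\ref{cor:cap}]
Let $K\in\calK$ have small radius $\beta$. Put $\gamma=C_1\beta^2$, or $\gamma=C_1\beta^4$ if $K$ is a disk, where $C_1$ is a large absolute constant. By Theorem~\ref{th:obs} and scaling, it suffices to prove
\begin{equation}\label{eq:Icap}
I(1,K)=\frac12\log\frac1\rho-\frac14+O\Big(\gamma\log\frac1\beta\Big).
\end{equation}
Let $\nu$ be the equilibrium measure of $K$. It has mean zero by symmetry. Since $K$ is a continuum, $\int\log|z-w|\,\nu(dw)$ is continuous and equals $\log\rho$ on $K$ \cite[Sections 3.3 and 4.2]{Ran95}. For $r\in[\frac12,2]$ define
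\[
U_r(z)=\frac14\Re(z^2)+\frac{r^2}4\log\frac{e|z|^2}{r^2}+Z(z),\qquad
Z(z)=\frac{r^2}{2}\int\log\Big|\frac{1-w/z}{1-\bar wz/r^2}\Big|\,\nu(dw).
\]
If $K$ is a disk, take instead $Z(z)=\frac{\beta^4}{4}\Re(z^2/r^4-z^{-2})$, which cancels $\frac14\Re(z^2)$ on $\partial K$ up to $O(\beta^6)$. In both cases $U_r$ is harmonic in $\{|z|<3r\}\setminus K$ and extends continuously to $\partial K$, where
\begin{equation}\label{eq:bdry}
U_r=\frac{r^2}{4}\log\frac{e\rho^2}{r^2}+O(\gamma).
\end{equation}
Moreover $Z=0$ on $|z|=r$. On $r/2\le|z|\le2r$ we have $|\nabla Z|\le\gamma$; for the first choice of $Z$ this is because the terms linear in $w$ integrate to zero. Thus $U_r=V$ on $|z|=r$, and \eqref{eq:gap} gives
\begin{equation}\label{eq:UV}
U_r-V\le-\tfrac14(|z|-r)^2+\gamma\,\big||z|-r\big|\le\gamma^2\qquad(r/2\le|z|\le2r).
\end{equation}

First take $r=1+5\gamma$, so that $U_r(1)<V(1)$. If some $u\in\calU_1$ had $\max_Ku\le\min_{\partial K}U_r$, the maximum principle in $D_r\setminus K$ would give $V(1)=u(1)\le U_r(1)$, a contradiction. With \eqref{eq:bdry}, this proves the upper bound in \eqref{eq:Icap}.

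Now take $r=1-2\gamma$ and $U=U_r-\gamma^2$. By \eqref{eq:UV}, $U\le V$ on $r/2\le|z|\le2r$. The same holds in $D_{r/2}\setminus K$, because $U-\frac14\Re(z^2)$ is harmonic there and negative on the boundary. On $|z|=r$ we have $U=V-\gamma^2\ge u_1$ by \eqref{eq:gap}. Define $u$ to be $U$ on $D_r\setminus K$, $\max\{U,u_1\}$ on $r<|z|<2r$, and $V$ on $|z|\ge1$. The last two definitions agree where they overlap, and $u$ is subharmonic off $K$ by gluing. Let $t=\max_{\partial K}U<0$. By gluing once more, the function equal to $t$ on $K$ and to $\max\{u,t\}$ elsewhere belongs to $\calU_1$. Hence $I(1,K)\ge-t$, and \eqref{eq:bdry} gives the lower bound in \eqref{eq:Icap}.
\end{proof}

The bound \eqref{eq:pw} with $c_1=4e$ applies to radii up to about $0.046a$. The next result gives the exponent at every radius proportional to $a$.

\begin{corollary}\label{cor:prop}
For every fixed $K\in\calK$,
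\[
\lim_{a\to\infty}\frac1{a^2}\log_+\frac1{E(a,aK)}=I(1,K).
\]
For disks of radius $0<\beta<1$,
\begin{equation}\label{eq:J}
\frac12\log\frac1\beta-\frac{1+\beta^2}{4}\ \le\ I(1,D_\beta)\ \le\ \Big(\frac{1-3\beta^4}{2(1-\beta^4)}\log\frac1\beta-\frac14\Big)_+ .
\end{equation}
There is a constant $\beta_*\in(0.527,0.541)$ such that, for fixed $\beta>0$, we have $E(a,D_{\beta a})\le e^{-\Omega(a^2)}$ if and only if $\beta<\beta_*$.
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:mod}, $I(1,K)$ is finite, and for $0<d\le1$,
\[
0\le I(1,K)-I(1,(1+d)K)\le C\big(I(1,K)+b^2\big)\sqrt d .
\]
Applying this to the dilates of $K$ shows that $c\mapsto I(1,cK)$ is continuous and nonincreasing. The limit now follows from Theorem~\ref{th:obs} and the identity $I(a',aK)=a'^2I(1,(a/a')K)$.

The left inequality in \eqref{eq:J} is given by $u_1\in\calU_1$. For the right one, let $u\in\calU_1$ be at most $t$ on $D_\beta$, and let $r>1$. The harmonic function
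\[
h(z)=t+\Big(\frac{r^2}4-t\Big)\frac{\log(|z|/\beta)}{\log(r/\beta)}+\frac{\Re(z^2-\beta^4z^{-2})}{4(1-\beta^4/r^4)}
\]
equals $t$ on $|z|=\beta$ and $V$ on $|z|=r$. So $h\ge u=V$ on the interval $[1,r]$, with equality at $r$. Its derivative along the real axis therefore satisfies $h'(r)\le r$. Letting $r\downarrow1$ gives
\[
\frac{1/4-t}{\log(1/\beta)}+\frac{1+\beta^4}{2(1-\beta^4)}\le1,
\]
which is the required bound on $-t$.

Finally, let $\beta_*$ be the first zero of $\beta\mapsto I(1,D_\beta)$. The left side of \eqref{eq:J} exceeds $0.0008$ at $\beta=0.527$, and the expression in parentheses on the right is below $-0.0003$ at $\beta=0.541$.
\end{proof}

\section{The flattest Gaussian mixtures}

In \cite[Corollary 3]{PW20} the quadrature is tilted to produce a Gaussian mixture with means in $[-a,a]$ whose derivative is $e^{-\Omega(a^2\log a)}$ on the unit disk. Using the same tilt, we find the best exponent together with a converse for all mixtures. For the converse, the factor $A$ in \eqref{eq:strong} is needed to handle mixtures that are flat merely because their density near the origin is small.

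\begin{corollary}
Fix $K\in\calK$, of capacity $\rho$. As $a\to\infty$,
\[
\inf_\mu\ \max_{z\in K}\big|(\mu*\phi)'(z)\big|=\exp\Big(-\frac{a^2}{2}\log\frac a\rho+\frac{a^2}{4}+O(a\log^{3/2}a)\Big),
\]
where the infimum is over probability measures on $[-a,a]$ and the implied constant depends on $K$.
\end{corollary}

\begin{proof}
Constants here may depend on $K$. The relation $\pi(dx)\propto e^{-x^2/2}\mu(dx)$ is a bijection of the distributions on $[-a,a]$. For $g=\mu*\phi$ it gives
\[
g(z)=g(0)L_\pi(z)e^{-z^2/2}=g(0)-g(0)B(z)e^{-z^2/2}.
\]
In particular $g(0)A=\max_\R g$. This is at least $c/a$, because $g$ puts more than half of its mass on $[-a-1,a+1]$. Integrating $g'$ along segments from $0$ and applying \eqref{eq:strong}, we get
\[
\max_K|g'|\ge c\,g(0)\max_K|B|\ge\frac{c'}a\,e^{-I(a+4,K)}.
\]
The lower bound follows from \eqref{eq:Icap} and scaling.

For the upper bound let $K'\in\calK$ be the closed $a^{-2}$-neighborhood of $K$. The Green function of $\CC\setminus K$ is $O(1/a)$ on $K'$, by comparison with the segments in the proof of Lemma~\ref{lem:mod}. So $K'$ has capacity $\rho\,e^{O(1/a)}$. Choose $\pi$ with $\max_{K'}|B|\le2E(a,K')$. Since $g(0)\le1$, Cauchy's estimate gives $\max_K|g'|\le Ca^2E(a,K')$, and Corollary~\ref{cor:cap} completes the proof.
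\end{proof}

\begin{remark}
Several questions remain. We have an asymptotic equivalent of $E(a,K)$ only for fixed disks, and it would be interesting to find one for $[-i,i]$. We do not know a closed form for $I(1,D_\beta)$ or $\beta_*$, and Theorem~\ref{th:obs} does not describe how large the error becomes when $\beta>\beta_*$. Finally, our mixtures have freely chosen means, so the question in \cite[Remark 4]{PW20} about means drawn at random from $\mathcal N(0,1)$ is not settled here.
\end{remark}

\begin{thebibliography}{MWY24}

\bibitem[AHM10]{AHM10}
Y.~Ameur, H.~Hedenmalm, and N.~Makarov.
\newblock Berezin transform in polynomial Bergman spaces.
\newblock {\em Comm. Pure Appl. Math.}, 63:1533--1584, 2010.

\bibitem[Bar61]{Bar61}
V.~Bargmann.
\newblock On a Hilbert space of analytic functions and an associated integral transform, Part I.
\newblock {\em Comm. Pure Appl. Math.}, 14:187--214, 1961.

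\bibitem[Gol73]{Gol73}
G.~H. Golub.
\newblock Some modified matrix eigenvalue problems.
\newblock {\em SIAM Review}, 15:318--334, 1973.

\bibitem[H{\"o}r90]{Hor90}
L.~H{\"o}rmander.
\newblock {\em An Introduction to Complex Analysis in Several Variables}.
\newblock North-Holland, Amsterdam, 3rd edition, 1990.

\bibitem[HW18]{HW18}
H.~Hedenmalm and A.~Wennman.
\newblock Off-spectral analysis of Bergman kernels.
\newblock arXiv:1805.00854, 2018.

\bibitem[MWY24]{MWY24}
Y.~Ma, Y.~Wu, and P.~Yang.
\newblock On the best approximation by finite Gaussian mixtures.
\newblock arXiv:2404.08913, 2024.

\bibitem[PW20]{PW20}
Y.~Polyanskiy and Y.~Wu.
\newblock Note on approximating the Laplace transform of a Gaussian on a complex disk.
\newblock arXiv:2008.13372, 2020.

\bibitem[Ran95]{Ran95}
T.~Ransford.
\newblock {\em Potential Theory in the Complex Plane}.
\newblock Cambridge University Press, Cambridge, 1995.

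\bibitem[Sze75]{Sze75}
G.~Szeg{\H o}.
\newblock {\em Orthogonal Polynomials}.
\newblock American Mathematical Society, Providence, RI, 4th edition, 1975.

\bibitem[TP23]{TP23}
A.~Teh and Y.~Polyanskiy.
\newblock Comparing Poisson and Gaussian channels (extended).
\newblock arXiv:2306.16735, 2023.

\end{thebibliography}
\end{document}
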